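# Monotonicity of the covariate conditional tail expectation: a depth that orders every convex cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The depth-based Covariate-Conditional-Tail-Expectation (CCTE) is the mean of a cost over the region where the risk factors have low depth. We ask whether it increases as this region becomes more extreme, when the cost is convex in the risk factors. For the Mahalanobis and halfspace depths it need not, and it can be an arbitrarily small fraction of the unconditional mean. Our main result is that another depth always has this property. Every law on $\mathbb R^d$ with a density and a finite mean admits nested compact convex sets, one of each probability, whose shells carry conditional laws that increase in the convex order. These sets define an affine invariant depth whose CCTE is monotone for all convex costs at once. The proof rests on Brouwer's fixed point theorem. We also show that the plug-in regions inherit the property asymptotically, with an explicit error bound for bounded costs.

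## 1 Introduction

The Conditional-Tail-Expectation (CTE) of a real loss is its mean beyond a given quantile. Two elementary properties justify its use in setting reserves. It is at least the expected loss, which actuaries call *safety loading*, and it increases as the scenario becomes rarer.

With several risk factors $X\in\mathbb R^d$, one must first decide what the tail is. Cousin and Di Bernardino (2014) use level sets of the distribution function and study, among other things, the effect of the level on the resulting CTE. Di Bernardino, Laloë and Servien (2015) average a covariate cost $Y$ over such sets. To treat all directions alike, Armaut, Diel and Laloë (2021, 2022) use a depth function $D$ instead. If $P$ is the law of $X$, they define

$$\mathrm{CCTE}_{D,\alpha}(Y,X)=\mathbb E[Y\mid X\in\mathcal L_D(\alpha)],\qquad \mathcal L_D(\alpha)=\{x: D(x,P)\le\alpha\},$$

and they estimate this quantity by plug-in.

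A center-outward notion of tail is naturally paired with costs that are convex in $X$, such as stop-loss payments $(\langle w,X\rangle-k)_+$, maxima of losses, or quadratic penalties. The simulations of Armaut et al. (2021) use $Y=\|X\|^2+\text{noise}$, and their CCTE rises from $0.3661$ to $1.4237$ as $\alpha$ falls from $0.9$ to $0.1$. This suggests a question.

> Is there a depth for which, whatever the density of $X$, the CCTE of every convex cost is at least its mean and increases as $\alpha$ decreases?

The regions must be chosen without knowing the cost, so they have to satisfy infinitely many inequalities. In particular, applying the requirement to linear costs of both signs shows that they must all have the same barycenter.

The closest results we know concern special laws or the real line. For elliptical laws, concentric ellipsoids work by Jensen's inequality. For Gaussian laws, the inequality of Hargé (2004) gives safety loading outside any convex set whose Gaussian barycenter is the mean. For $d=1$, the solution is the family of quantile intervals with the correct barycenter. This is the middle-curtain parametrization of Beiglböck and Juillet (2021), and its convex ordering is recorded in Brückerhoff, Huesmann and Juillet (2020, Lemma 4.6). That construction uses the fact that mass and barycenter determine an interval, which has no analogue for convex sets when $d\ge2$.

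We answer the question positively in every dimension, for every density with a finite mean. No symmetry, smoothness or dependence assumption is needed.

Section 2 fixes notation and definitions. Section 3 states the results: the failure of two classical depths (Section 3.1), the existence theorem (Section 3.2) and its sample version (Section 3.3). Explicit examples are given in Section 4, and the proofs in Section 5.

## 2 Notations and definitions

### 2.1 General notations

We write $\lambda_d$ for Lebesgue measure, $B(x,r)$ for the closed Euclidean ball, and $\operatorname{int}$, $\partial$, $\operatorname{conv}$ for interior, boundary and convex hull in $\mathbb R^d$. A *convex cost* is an integrable random variable $Y$ such that $\mathbb E[Y\mid X]=\varphi(X)$ for a convex function $\varphi:\mathbb R^d\to\mathbb R$.

For laws with finite means, $\mu\preceq\nu$ denotes the convex order: $\int\varphi\,d\mu\le\int\varphi\,d\nu$ for all convex $\varphi$. By Strassen (1965), this holds if and only if there are $U\sim\mu$ and $V\sim\nu$ with $\mathbb E[V\mid U]=U$.

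We also set

$$\Delta(Q,P)=\sup\{|Q(C)-P(C)|: C\subset\mathbb R^d\text{ convex and Borel}\}.$$

Boundaries of convex sets are Lebesgue null. By a theorem of Ranga Rao (1962),

$$\text{if } P \text{ has a density and } Q_n\to P\text{ weakly, then }\Delta(Q_n,P)\to0. \tag{2.1}$$

### 2.2 Depth functions and layerings

**Definition 2.1** (Zuo and Serfling, 2000). A *depth* is a bounded nonnegative function $D(x,P)$, measurable in $x$, with the following properties.

- **(D1)** It is unchanged when an invertible affine map is applied to both $x$ and $P$.
- **(D2)** If $P$ is centrally symmetric, then $D(\cdot,P)$ is maximal at the center.
- **(D3)** $D(\cdot,P)$ is nonincreasing along rays starting from a deepest point.
- **(D4)** $D(x,P)\to0$ as $\|x\|\to\infty$.

If $P$ has mean $m$ and covariance $\Sigma$, its Mahalanobis depth is $MHD(x,P)=(1+(x-m)^\top\Sigma^{-1}(x-m))^{-1}$. The halfspace depth $HD(x,P)$ is the infimum of $P(H)$ over the closed halfspaces $H$ containing $x$.

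Our depth will be built from the following object.

**Definition 2.2.** A *layering* of $P$ consists of a random pair $(T,X)$, with $T$ uniform on $[0,1]$ and $X\sim P$, and a nondecreasing family $(K_t)_{0<t<1}$ of closed convex sets, such that:

- **(S)** for every $t$, almost surely, $\;X\in\operatorname{int}K_t\ \Rightarrow\ T<t\ \Rightarrow\ X\in K_t$;
- **(M)** for every convex $\varphi$ with $\varphi(X)$ integrable, the function $c_\varphi(t)=\mathbb E[\varphi(X)\mathbf 1_{T<t}]$ is convex on $[0,1]$.

If $P$ has a density, then (S) says that $\{T<t\}=\{X\in K_t\}$ almost surely. In that case

$$P(K_t)=t\qquad\text{and}\qquad T=\inf\{t: X\in K_t\}\quad\text{a.s.} \tag{2.2}$$

Condition (M) then says that

$$P(\,\cdot\mid K_t\setminus K_s)\ \preceq\ P(\,\cdot\mid K_v\setminus K_u)\qquad\text{whenever } s<t\le u<v .$$

Thus a martingale can pass outward through successive shells, with the conditional law of $X$ on each of them.

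Either condition alone is easy to meet: concentric balls give (S), and taking $T$ independent of $X$ gives (M). The problem is to meet both.

## 3 Main results

### 3.1 The Mahalanobis and halfspace depths

Safety loading can fail badly, even for symmetric log-concave laws and the quadratic cost.

**Proposition 3.1.** *Let $D=MHD$ or $D=HD$, and let $\varepsilon>0$. There exist a vector $X$, uniform on a centrally symmetric convex body in $\mathbb R^2$, and a level $\alpha$ with $P[\mathcal L_D(\alpha)]>0$, such that*

$$\mathrm{CCTE}_{D,\alpha}(\|X\|^2,X)\le\varepsilon\,\mathbb E\|X\|^2 .$$

### 3.2 A depth with monotone Covariate-Conditional-Tail-Expectation

**Theorem 3.2.** *Every law $P$ on $\mathbb R^d$ with a finite mean has a layering. Given a compact group $G$ of orthogonal maps preserving $P$, the layering can be chosen so that:*

*(i) each $K_t$ is $G$-invariant and is the closed convex hull of a subset of the support of $P$;*

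*(ii) if $P$ has a density, each $K_t$ is compact.*

Part (i) will give affine invariance, and part (ii) will give vanishing at infinity. Together they answer the question of the introduction.

**Theorem 3.3.** *There is a depth $D^*$ with values in $[0,1]$, whose upper level sets at positive levels are compact and convex, such that the following holds whenever $X\sim P$ has a density and a finite mean.*

*(i) $P[\mathcal L_{D^*}(\alpha)]=\alpha$ for all $\alpha\in(0,1]$.*

*(ii) For every convex cost $Y$, the function $\alpha\mapsto\mathbb E[Y\mid D^*(X,P)=\alpha]$ has a nonincreasing version.*

*(iii) For every convex cost $Y$ and all $0<\alpha<\beta\le1$,*

$$\mathrm{CCTE}_{D^*,\alpha}(Y,X)\ \ge\ \mathrm{CCTE}_{D^*,\beta}(Y,X)\ \ge\ \mathbb E[Y].$$

*The first inequality is strict if the regression function $\varphi$ is strictly convex.*

**Remark 3.4.** Central symmetry in (D2) cannot be replaced by halfspace symmetry. Applying (iii) to affine costs shows that the mean belongs to $\{D^*=1\}$, which is convex and $P$-null. For a positive density on the line, the mean is therefore the only deepest point, whereas the center of halfspace symmetry is the median. The Mahalanobis depth has the same restriction.

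### 3.3 Plug-in regions

The depth $D^*$ constructed in Section 5 is also given by a layering when $P$ has bounded support and is not concentrated on a hyperplane. It therefore applies to the empirical measure $P_n$ of $n\ge d+1$ independent observations from a density. The sets of that layering are polytopes whose vertices are sample points.

Following Armaut et al. (2021), let

$$\mathcal L_n(\alpha)=\{x: D^*(x,P_n)\le\alpha\}.$$

The true mean of a convex cost over this estimated region is

$$\mathrm{CCTE}^{\,n}_\alpha=\frac{1}{P[\mathcal L_n(\alpha)]}\int_{\mathcal L_n(\alpha)}\varphi\,dP,$$

with $0/0=0$. Note that $\mathrm{CCTE}^{\,n}_1=\mathbb E[Y]$.

**Theorem 3.5.** *Let $P$ have a density and a finite mean, and let $\Delta_n=\Delta(P_n,P)$. Almost surely, $\Delta_n\to0$ and the following statements hold.*

*(i) $|P[\mathcal L_n(\alpha)]-\alpha|\le\Delta_n$ for all $\alpha\in(0,1]$.*

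*(ii) For all convex costs with $0\le\varphi\le1$ on the support of $P$, and all $0<\alpha<\beta\le1$,*

$$\mathrm{CCTE}^{\,n}_\alpha\ \ge\ \mathrm{CCTE}^{\,n}_\beta-\frac{8\Delta_n}{\alpha}.$$

*(iii) Every subsequence has a further subsequence along which, for some layering of $P$,*

$$P[\mathcal L_n(\alpha)\,\triangle\,K_{1-\alpha}^c]\to0\qquad\text{for all }\alpha\in(0,1).$$

*Consequently, $\liminf_n(\mathrm{CCTE}^{\,n}_\alpha-\mathrm{CCTE}^{\,n}_\beta)\ge0$ for all convex costs and all $0<\alpha<\beta\le1$.*

For a bounded density with bounded support in the plane, $\Delta_n=\mathcal O_P(n^{-1/2})$ (Dudley, 1999, Section 8.4).

**Remark 3.6.** Layerings need not be unique when $d\ge2$ (see Section 4), and $D^*$ is obtained by choosing one in each affine equivalence class of laws. We do not claim that this choice is continuous in $P$, or that $\mathcal L_n(\alpha)$ converges to the particular region chosen for $P$. Theorem 3.5 holds for every choice.

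## 4 Illustrations

**Radial laws.** Let $K$ be a convex body with $0$ in its interior, and let $X=R\Theta$. Assume that $\Theta\in\partial K$ is centered and independent of $R\ge0$, and that $R$ is integrable and has no atoms. The function $r\mapsto\mathbb E\varphi(r\Theta)$ is convex and is minimal at $0$ by Jensen's inequality, so it is nondecreasing on $[0,\infty)$. The dilates of $K$ therefore form a layering.

This covers elliptical densities, for which we recover the Mahalanobis regions. It also covers uniform laws on convex bodies with centroid $0$, including those of Proposition 3.1.

**The line.** For a positive density on an interval, $K_t$ is the interval of probability $t$ whose conditional mean is $\mathbb EX$. For the standard exponential law, $\int_a^b(x-1)e^{-x}dx=ae^{-a}-be^{-b}$. Its regions are thus the sets $\{x: xe^{-x}\ge c\}$.

**Independent blocks.** Let $(T_1,X_1)$ and $(T_2,X_2)$ be independent layerings, with sets $K_s$ and $K'_s$. Write $\mu_s,\nu_s$ for the laws of $X_i$ given $T_i=s$, and $\bar\mu_s,\bar\nu_s$ for the laws given $T_i<s$. For $0<\theta<1$, the variable $T=\max(T_1^{1/\theta},T_2^{1/(1-\theta)})$ is uniform. Given $T=t$, the pair $(X_1,X_2)$ has law

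$$\theta\,\mu_{t^\theta}\otimes\bar\nu_{t^{1-\theta}}+(1-\theta)\,\bar\mu_{t^\theta}\otimes\nu_{t^{1-\theta}} .$$

Products and mixtures preserve the convex order, so the sets $K_{t^\theta}\times K'_{t^{1-\theta}}$ form a layering. In particular, the planar Gaussian law has a continuum of layerings by rectangles, in addition to the one by discs.

## 5 Proofs of Section 3

**Proofs of Section 3.1.**

*Proof of Proposition 3.1.* For $MHD$, let $X=(\rho U,V)$, where $\rho>0$ and $(U,V)$ is uniform on $\{|v|\le1-u^2\}$. The variables $U$ and $V$ are centered and uncorrelated, with $\mathbb EU^2=1/5$ and $\mathbb EV^2=8/35$. On the support, the squared Mahalanobis distance satisfies

$$5u^2+\tfrac{35}{8}v^2\le5u^2+\tfrac{35}8(1-u^2)\le5,$$

and it equals $5$ only at $(u,v)=(\pm1,0)$. As $\alpha\downarrow1/6$, the tail region has positive probability and its intersection with the support shrinks to $(\pm\rho,0)$. The CCTE therefore tends to $\rho^2$, while $\mathbb E\|X\|^2\ge8/35$. It remains to take $\rho$ small.

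For $HD$, let $B$ be the unit disc and let $X$ be uniform on $K=\operatorname{conv}(B\cup\{(\pm L,0)\})$, with $L\ge2$. Then $K$ is the union of $B$ and two triangles, and $\partial K$ contains two circular arcs. A circular cap of height $\delta$ has area of order $\delta^{3/2}$. Considering the points near these arcs gives $P[\mathcal L_{HD}(\alpha)]\ge c\,\alpha^{2/3}$ for small $\alpha$, where $c=c(L)>0$.

A point of one of the triangles with depth at most $\alpha$ lies in a halfplane that cuts area at most $\alpha\lambda_2(K)$ from that triangle. For a polygon, such points fill an area $O(\alpha\log(1/\alpha))$ (Bárány and Larman, 1988). Hence $P[B\mid\mathcal L_{HD}(\alpha)]\to1$ as $\alpha\to0$, and the upper limit of the CCTE is at most $1$.

On the other hand, $K$ contains the rhombus with vertices $(\pm L,0)$ and $(0,\pm1)$, and it has area at most $4L$. This gives $\mathbb E\|X\|^2\ge L^2/12$. It remains to take $L$ large. ∎

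**Proofs of Section 3.2.**

We first solve a discrete problem in which the convex order is required only between times $t$ and $t+h$. We then let $h\to0$.

The mean of $P$ is fixed by $G$, so we may assume that $P$ is centered. By the de la Vallée Poussin criterion, there is a nonnegative convex function $\psi$, depending only on $\|x\|$, such that

$$\int\psi\,dP<\infty\qquad\text{and}\qquad \psi(x)/\|x\|\to\infty\ \text{ as }\|x\|\to\infty .$$

For a compact convex set $C$ and $x\in C$, define

$$\psi^C(x)=\max\Big\{\int\psi\,d\nu:\ \nu\text{ a probability on }C\text{ with barycenter }x\Big\}\ \ge\ \psi(x).$$

The convex hull of the graph of $\psi$ over $C$ is compact, so the maximum is attained by a finitely supported law. Splitting each of its atoms into extreme points of $C$ cannot decrease $\int\psi\,d\nu$. We may therefore fix a maximizer $\Pi_C(x,\cdot)$ supported on finitely many extreme points of $C$. No regularity in $x$ or $C$ is required of this choice.

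An *orbit measure* is the law of $gx$, where $x$ is fixed and $g$ has the Haar distribution on $G$. If $G$ is trivial, it is a Dirac mass.

**Lemma 5.1.** *Let $Q$ be a centered finite mixture of orbit measures, and let $1/h$ be a positive integer. There exist nondecreasing compact convex sets $C_t$ and probabilities $\mu_t$, for $0\le t<1$, which are $G$-invariant, are step functions of $t$, and satisfy:*

*(a) $\mu_t(\partial C_t)=1$;*

*(b) $\int_0^1\mu_t\,dt=Q$;*

*(c) $\mu_t\preceq\mu_{t+h}$ for $t+h<1$;*

*(d) $\int\psi\,d\mu_{t+h}=\int\psi^{C_{t+h}}\,d\mu_t$ for $t+h<1$.*

*Proof.* Write $Q=\sum_{i=1}^np_i\omega_i$, where $p_i>0$ and the $\omega_i$ are orbit measures on distinct, hence disjoint, orbits $A_i$. Let $b_i\in\operatorname{conv}A_i$ be the barycenter of $\omega_i$.

We give each orbit an opening time, and adjust these times until each orbit receives its correct mass. The adjustment is modeled on the fixed point proofs of the existence of market equilibria (Debreu, 1959).

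**Step 1: the dynamics for given opening times.** For $\sigma\in[0,1]^n$ and $0\le t<1$, put

$$I(t)=\{i:\sigma_i\le t\},\qquad C_t=\operatorname{conv}\bigcup_{i\in I(t)}A_i .$$

Call $t$ *active* if $0\in C_t$. Set $\nu_t=\delta_0$ if $t$ is negative or inactive. For active $t$, define recursively

$$\nu_t=\sum_x\nu_{t-h}(\{x\})\,\Pi_{C_t}(x,\cdot).$$

This makes sense because, by induction, $\nu_{t-h}$ is either $\delta_0$ or a finitely supported law on $C_{t-h}\subset C_t$. Every $\nu_t$ is centered. At active times, $\nu_t$ is carried by the extreme points of $C_t$, which lie in $\partial C_t\cap\bigcup_{i\in I(t)}A_i$.

Let $\mu_t$ be the Haar average of the images of $\nu_t$ under $G$. It is centered, and at active times it equals $\sum_i\nu_t(A_i)\omega_i$. Define

$$m_i(\sigma)=\int_{\{t\text{ active}\}}\nu_t(A_i)\,dt .$$

Then $\sum_im_i(\sigma)$ is the Lebesgue measure of the set of active times. Moreover,

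$$\sum_im_i(\sigma)\,b_i=0,\qquad\text{and}\qquad\sigma_i=1\ \Rightarrow\ m_i(\sigma)=0. \tag{5.1}$$

The map $\sigma\mapsto m(\sigma)$ is continuous. Indeed, both $\nu_t$ and the activity of $t$ depend only on the finite list $(I(t-jh))_{0\le j\le t/h}$. If each $\sigma_i$ moves by at most $\varepsilon$, this list changes only when some $t-jh$ lies between the old and new values of some $\sigma_i$. Such times $t$ form a set of measure at most $n\varepsilon/h$.

**Step 2: choice of the opening times.** By Brouwer's theorem, there is $\sigma\in[0,1]^n$ such that

$$\sigma_i=\min\{1,\max\{0,\ \sigma_i+m_i(\sigma)-p_i\}\}\qquad\text{for all } i .$$

If $m_i>p_i$, then $\sigma_i=1$, and (5.1) gives $m_i=0$, which is absurd. Thus $m_i\le p_i$ for all $i$.

Suppose that $J=\{i:m_i<p_i\}$ is nonempty. The fixed point equation gives $\sigma_i=0$ for $i\in J$. Since $Q$ is centered, (5.1) yields

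$$\sum_{i\in J}(p_i-m_i)\,b_i=0 .$$

Hence $0\in\operatorname{conv}\{b_i:i\in J\}\subset C_0$. All times are then active, so $\sum_im_i=1=\sum_ip_i$. This contradicts $J\neq\varnothing$.

Therefore $m=p$, and almost every time is active. As $I(t)$ is a right-continuous step function, every time is active. This proves (a) and (b).

Properties (c) and (d) hold for $(\nu_t)$ by the definition of $\Pi_C$. They pass to $(\mu_t)$ because averaging over $G$ preserves convexity of test functions, and because $\psi$ and $\psi^{C_{t+h}}$ are $G$-invariant. ∎

**Lemma 5.2.** *For each $k$, let $T_k$ be uniform on $[0,1]$ and let $(T_k,X_k)$ satisfy (S) for a nondecreasing family of closed convex sets $C_t^k$. Assume that $(X_k)$ is uniformly integrable and that $(T_k,X_k)\to(T,X)$ in law. Assume also that, for every Lipschitz convex $\varphi$, every dyadic $u>0$ and every $t\in[u,1-u]$,*

$$\mathbb E[\varphi(X_k)\mathbf 1_{t-u\le T_k<t}]\le\mathbb E[\varphi(X_k)\mathbf 1_{t\le T_k<t+u}]\qquad\text{for all large }k. \tag{5.2}$$

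*Let $\pi$ be the law of $(T,X)$, and let $K_t$ be the closed convex hull of*

$$\{x:\ (s,x)\in\operatorname{supp}\pi\text{ for some }s<t\}.$$

*Then $(T,X)$ and $(K_t)$ form a layering. Moreover, for each $x\in\operatorname{int}K_t$ there are $v<t$ and an open neighborhood $V$ of $x$ such that*

$$V\subset C_v^k\qquad\text{for all large }k. \tag{5.3}$$

*Proof.* Let $x\in\operatorname{int}K_t$. A convex set and its closure have the same interior. Hence there are finitely many points $(s_i,x_i)\in\operatorname{supp}\pi$, with $s_i<t$, such that $x\in\operatorname{int}\operatorname{conv}\{x_i\}$. Choose $v$ with $\max_is_i<v<t$.

Every neighborhood of $(s_i,x_i)$ is charged by the law of $(T_k,X_k)$ for large $k$. By (S), it follows that $\operatorname{dist}(x_i,C_v^k)\to0$. Since $C_v^k$ is convex, (5.3) follows.

We now check (S) for the limit. The implication $T<t\Rightarrow X\in K_t$ holds because $(T,X)\in\operatorname{supp}\pi$ almost surely. For the other implication, take $x$, $v$ and $V$ as above. Then (5.3) and (S) give $\mathbb P(T_k>v,\,X_k\in V)=0$ for large $k$, so $\pi((v,1]\times V)=0$ by the portmanteau theorem. Thus $\operatorname{supp}\pi$ does not meet $[t,1]\times\operatorname{int}K_t$.

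It remains to check (M). For Lipschitz convex $\varphi$, we may pass to the limit in (5.2), because $(X_k)$ is uniformly integrable and $T$ has no atoms. This gives $c_\varphi(t+u)-2c_\varphi(t)+c_\varphi(t-u)\ge0$ for all dyadic $u$. Since $c_\varphi$ is continuous, it is convex. A general convex $\varphi$ is an increasing limit of maxima of finitely many affine functions, so (M) follows by monotone convergence. ∎

*Proof of Theorem 3.2.*

**Step 1: existence and invariance.** Let $Z\sim P$, and let $(\mathcal F_j)$ be finite $\sigma$-fields increasing to $\sigma(Z)$. Let $g$ be Haar distributed on $G$ and independent of $Z$. The laws of $g\,\mathbb E[Z\mid\mathcal F_j]$ are centered finite mixtures of orbit measures, and they converge weakly to $P$.

Put $N_k=2^k$, and let $(Q_k)$ be a subsequence of these laws. By Jensen's inequality,

$$\int\psi\,dQ_k\le\int\psi\,dP. \tag{5.4}$$

If $P$ has a density, we use (2.1) to choose the subsequence so that

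$$\Delta(Q_k,P)\le4^{-N_k}. \tag{5.5}$$

Apply Lemma 5.1 to $Q_k$ with $h=1/N_k$, obtaining $C_t^k$ and $\mu_t^k$. Let $(T_k,X_k)$ have law $dt\,\mu_t^k(dx)$. Property (a) and the nesting of the sets give (S). Property (b) gives $X_k\sim Q_k$, so $(X_k)$ is uniformly integrable by (5.4). Property (c) gives (5.2), since a dyadic $u$ is a multiple of $2^{-k}$ for large $k$.

By tightness, $(T_k,X_k)$ converges in law along a subsequence, and Lemma 5.2 produces a layering of $P$. The limit $\pi$ is invariant under the action of $G$ on its second coordinate, so (i) follows from the definition of $K_t$.

**Step 2: compactness.** Suppose that $P$ has a density. Fix $t_0\in(0,1)$ and put $\delta=(1-t_0)/3$. We show that the sets $C_{t_0}^k$ are bounded uniformly for large $k$. The idea is that a distant point in $C_{t_0}^k$ would, by (d), make the moment of $\psi$ grow faster than (5.4) allows.

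Choose a ball $B=B(0,R)$ with $P(B^c)\le\delta/8$, and let $S$ be its surface area. By absolute continuity, there is $a\in(0,1]$ such that $\lambda_d(E)\le aS$ implies $P(E)\le\delta/8$.

We now drop the index $k$ from $C_t^k$, $\mu_t^k$ and $N_k$. Put $h=1/N$ and $\eta=ah$. For a closed convex set $C$, let $C^-=\{x:B(x,\eta)\subset C\}$, which is again closed and convex. Define

$$\Gamma=B\setminus\bigcup_{j=0}^{N-1}\big(C_{jh}\setminus C_{jh}^-\big).$$

The set $B\cap(C\setminus C^-)$ lies in the inner boundary layer of width $\eta$ of the convex set $B\cap C$. Its volume is at most $\eta S$, since surface area is monotone under inclusion of convex sets. Hence $\lambda_d(B\setminus\Gamma)\le aS$, and $P(\Gamma^c)\le\delta/4$.

Furthermore,

$$\mathbf 1_\Gamma=\mathbf 1_B\prod_{j=0}^{N-1}\big(1-\mathbf 1_{C_{jh}}+\mathbf 1_{C_{jh}^-}\big)$$

is a signed sum of $3^N$ indicators of convex sets. By (5.5), $|Q_k(\Gamma)-P(\Gamma)|\le(3/4)^N$. For large $k$ we thus have $h<\delta$ and $Q_k(\Gamma^c)\le\delta/2$. By (b),

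$$\int_{t_0}^{t_0+\delta}\mu_t(\Gamma)\,dt\ge\delta/2. \tag{5.6}$$

Suppose that $y\in C_{t_0}$ and $\|y\|\ge R+1$. Let $t\in[t_0,t_0+\delta]$ and $x\in C_t\cap\Gamma$, and choose $j$ with $t\le jh\le t+h$. Then $x\in C_{jh}\cap\Gamma$, so $B(x,\eta)\subset C_{jh}\subset C_{t+h}$. Therefore $x=\theta y+(1-\theta)x'$, where

$$x'=x-\eta\frac{y-x}{\|y-x\|}\in C_{t+h},\qquad\theta=\frac{\eta}{\eta+\|y-x\|}\ge\frac{\eta}{2\|y\|}.$$

Let $\ell$ be an affine minorant of $\psi$ with $\ell(x)=\psi(x)$. Since $x\in B$, we have $\ell(y)\le A\|y\|$ for a constant $A$ depending only on $\psi$ and $R$. Put $\kappa=(\psi(y)/\|y\|-A)_+$. Then

$$\psi^{C_{t+h}}(x)-\psi(x)\ \ge\ \theta\,(\psi-\ell)(y)+(1-\theta)(\psi-\ell)(x')\ \ge\ \frac{\eta\kappa}{2}.$$

Write $e(t)=\int\psi\,d\mu_t\ge0$. By (d), and since $\psi^{C_{t+h}}\ge\psi$ on the rest of $C_t$,

$$e(t+h)-e(t)\ge\frac{ah\kappa}{2}\,\mu_t(\Gamma).$$

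Integrating over $[t_0,t_0+\delta]$ and using (5.6), we obtain

$$\int_{t_0+\delta}^{t_0+\delta+h}e(t)\,dt\ \ge\ \frac{ah\kappa\delta}{4}.$$

By (c), the same bound holds on each later translate of this window by a multiple of $h$. The interval $[t_0+\delta,1)$ contains $\lfloor2\delta/h\rfloor\ge\delta/h$ disjoint windows of this form. With (b) and (5.4), this gives

$$\frac{a\kappa\delta^2}{4}\le\int_0^1e(t)\,dt\le\int\psi\,dP .$$

Thus $\psi(y)/\|y\|$ is bounded independently of $k$, and so is $\|y\|$.

By (5.3), $\operatorname{int}K_{t_0}$ is bounded. It is nonempty, because $P(K_{t_0})=t_0>0$ and $P$ has a density. Hence its closure $K_{t_0}$ is compact. ∎

*Proof of Theorem 3.3.* Let $\mathscr P_0$ be the class of laws that have a finite mean, are not concentrated on a hyperplane, and have either a density or a bounded support. This class is affine invariant. Outside $\mathscr P_0$ we set $D^*=0$, as Armaut et al. (2021) do for $MHD$ in the absence of second moments.

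Let $P\in\mathscr P_0$ be centered. The invertible affine maps preserving $P$ fix its mean, so they are linear. Their transposes preserve the norm $u\mapsto\mathbb E|\langle u,X\rangle|$. These maps therefore form a compact group, which becomes a group of orthogonal maps after a linear change of coordinates.

In each affine equivalence class of $\mathscr P_0$, choose a centered representative $P_0$ whose affine symmetry group $G$ consists of orthogonal maps. Choose a layering of $P_0$ as in Theorem 3.2; its sets are compact by (i) or (ii). If $P$ is the image of $P_0$ under an invertible affine map $F$, transport the layering by $F$, so that $K_t(P)=F(K_t(P_0))$. These sets do not depend on the choice of $F$, by $G$-invariance. Define

$$D^*(x,P)=1-\inf\{t\in(0,1):x\in K_t(P)\},\qquad\inf\varnothing=1 .$$

Property (D1) holds by construction. For $0<\alpha\le1$, the set $\{D^*\ge\alpha\}=\bigcap_{t>1-\alpha}K_t$ is compact and convex, which gives measurability, (D3) and (D4). If $P$ is centrally symmetric, each $K_t$ is nonempty, convex and symmetric. It then contains the center, which gives (D2).

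Now let $P$ have a density and a finite mean. By (2.2), $D^*(X,P)=1-T$ almost surely, which proves (i). The function in (ii) equals $c_\varphi'(1-\alpha)$ for almost every $\alpha$, so (ii) follows from (M). Next,

$$\mathrm{CCTE}_{D^*,\alpha}(Y,X)=\frac{c_\varphi(1)-c_\varphi(1-\alpha)}{\alpha}.$$

This is nonincreasing in $\alpha$ by convexity of $c_\varphi$, and it equals $\mathbb E[Y]$ at $\alpha=1$.

Finally, suppose that $\varphi$ is strictly convex and that the values at $\alpha<\beta$ coincide. The laws of $X$ given $\{\alpha<D^*\le\beta\}$ and given $\{D^*\le\alpha\}$ are in convex order, and they give $\varphi$ the same integral. By Strassen's theorem and the equality case of Jensen's inequality, they are equal. This is impossible, since they are carried by disjoint sets. ∎

**Proofs of Section 3.3.**

*Proof of Theorem 3.5.* Take $\psi$ as above, so that it is superlinear and $P$-integrable. Almost surely, $P_n\in\mathscr P_0$ for all $n\ge d+1$, $P_n\to P$ weakly, and $\sup_n\int\psi\,dP_n<\infty$. Fix a sample sequence with these properties. Then $\Delta_n\to0$ by (2.1). Let $(T_n,Z_n)$ and $(K_t^n)$ be the layering of $P_n$ that defines $D^*(\cdot,P_n)$.

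For $0<\alpha<1$, the complement of $\mathcal L_n(\alpha)$ is the convex Borel set $U=\bigcup_{s<1-\alpha}K_s^n$. By (S), almost surely,

$$Z_n\in\operatorname{int}U\ \Rightarrow\ T_n<1-\alpha\ \Rightarrow\ Z_n\in U .$$

This also holds for $\alpha=1$, with $U=\varnothing$. Since $P(\partial U)=0$, every Borel function $f$ that is bounded and nonnegative on the support of $P$ satisfies

$$\Big|\,\mathbb E[f(Z_n)\mathbf 1_{T_n\ge1-\alpha}]-\int_{\mathcal L_n(\alpha)}f\,dP\,\Big|\ \le\ \sup_C\Big|\int_{C^c}f\,d(P_n-P)\Big|, \tag{5.7}$$

where $C$ ranges over the convex Borel sets. Taking $f=1$ proves (i).

For (ii), on the support of $P$ we have

$$\varphi\,\mathbf 1_{C^c}=\int_0^1(1-\mathbf 1_{\{\varphi\le s\}})(1-\mathbf 1_C)\,ds .$$

The sets $\{\varphi\le s\}$, $C$ and $C\cap\{\varphi\le s\}$ are convex, so the right side of (5.7) is at most $3\Delta_n$ for $f=\varphi$. Put $r_n(\alpha)=\mathbb E[\varphi(Z_n)\mid T_n\ge1-\alpha]$. Using (i) and $0\le\mathrm{CCTE}_\alpha^{\,n}\le1$, we get

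$$\alpha\,|\mathrm{CCTE}^{\,n}_\alpha-r_n(\alpha)|\ \le\ 3\Delta_n+\big|\alpha-P[\mathcal L_n(\alpha)]\big|\ \le\ 4\Delta_n .$$

The function $r_n$ is nonincreasing by (M). Applying the last bound at $\alpha$ and at $\beta$ proves (ii).

For (iii), the sequence $(Z_n)$ is uniformly integrable, so any subsequence of $(T_n,Z_n)$ has a further subsequence that converges in law. Lemma 5.2 applies along it and gives a layering $(K_t)$ of $P$. By (5.3), each point of $\operatorname{int}K_{1-\alpha}$ eventually lies outside $\mathcal L_n(\alpha)$. Dominated convergence gives $P[\mathcal L_n(\alpha)\cap K_{1-\alpha}]\to0$. Since also $P[\mathcal L_n(\alpha)]\to\alpha=P[K_{1-\alpha}^c]$, the probability of the symmetric difference tends to $0$.

Along this subsequence, therefore, $\mathrm{CCTE}^{\,n}_\alpha\to\mathbb E[Y\mid X\notin K_{1-\alpha}]$ for every convex cost. By (M), the limit is nonincreasing in $\alpha$ and is at least $\mathbb E[Y]$. As the initial subsequence was arbitrary, the last assertion follows. ∎
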